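# On the Cost of Preventing the Match Tracking Anomaly of the ARTMAP Neural Network without Priming

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartfai (1995) showed that ARTMAP can fall into the *match tracking anomaly* (*MTA*) when targets are presented before inputs. He also showed that giving every target its own ART$_b$ category prevents it. This article determines how much cheaper prevention can be made.

We consider complement coded binary targets of $M$ bits and a fixed vigilance $0<\rho_b<1$. We allow any search mechanism that retains the vigilance test, fast learning, and the preference for the larger of two subset prototypes. It must exclude the *MTA* on every non-contradictory training sequence, including at ART$_a$ vigilance 1.

For large $M$ and $M\le n\le 2^M$, every such mechanism needs $\exp(\Omega(\sqrt{M\log n}))$ categories on some sequence that the ordinary module codes with at most $n$. This holds even with randomisation and unlimited memory. A randomised mechanism attains $\exp(O(\sqrt{M\log n}))$ with high probability on every such sequence fixed in advance, so the exponent is tight up to a constant factor.

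**Keywords:** ARTMAP, Match tracking, Priming, Category proliferation, Online clustering, Lower bounds.

## 1 Introduction

ARTMAP (Carpenter et al., 1991) clusters inputs in one module, ART$_a$, clusters targets in another, ART$_b$, and links the categories of the first to those of the second. It corrects a wrong prediction by demanding a better match in ART$_a$. If the match is already perfect, no correction is possible. This is the *match tracking anomaly*.

Bartfai (1995) proved that the anomaly can occur on complement coded, non-contradictory data if the target arrives first. He also proved two conditions that exclude it. One is that the input arrives first and *primes* ART$_b$ with a prediction. The other is that $\rho_b=1$, which works under either timing but gives up the clustering of targets. For the remaining case he proposed procedures that act after an anomaly has been detected. This case is still in use: in Deep ARTMAP, for example, the target module chooses its category before the other modules are consulted (Melton et al., 2025).

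One might expect a much cheaper preventive measure than $\rho_b=1$. ART$_b$ could raise its vigilance only when there is a risk. It could also store past targets and refuse any weight change that would take one of them away from its category.

In this article, we bound the cost of all such measures at once. We call a search mechanism a *guard* if it keeps the vigilance test, fast learning, and the preference for larger subset prototypes. A guard is *safe* if it excludes the anomaly for all non-contradictory data and all ART$_a$ vigilance levels. Fix $0<\rho_b<1$, let the number $M$ of target bits be large, and let $M\le n\le 2^M$. On sequences for which the ordinary module commits at most $n$ categories, the best safe randomised guard commits, in the worst case,

$$\exp\big(\Theta(\sqrt{M\log n})\big)$$

categories. The lower bound is the main result. It separates the two timings by more than any polynomial: there are sequences of at most $N$ pairs that a primed network learns with $(\ln N)^2$ or fewer target categories, while a safe guard needs $N^{1/3-o(1)}$.

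We know of no earlier bound on this cost. Georgiopoulos et al. (1991) bound the time until the ART1 code stabilises, but patterns may change category before then. Khuat et al. (2020) refuse expansions that would make hyperboxes of different classes overlap, and observe experimentally that more boxes result. Lower bounds for online unit clustering (Dumitrescu and Tóth, 2017) compare an online learner with an offline optimum, whereas both learners here are online.

Exponents of our form are familiar from decision trees that branch on a variable occurring in many long terms (Bshouty, 1996; Clegg et al., 1996). That method needs the terms in advance. Our upper bound builds its tree as the data arrive, and its analysis uses a device akin to the counting method of Kleitman and Winston (1982).

Section 2 describes the network and section 3 defines guards. Sections 4.1 and 4.2 prove the upper and lower bounds, and can be read independently. Section 4.3 compares the lower bound with the setting $\rho_b=1$. Section 5 examines the assumptions, and section 6 concludes.

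## 2 The ARTMAP network

A target $\mathbf x\in\{0,1\}^M$ is presented in complement coding as $\mathbf b=(\mathbf x,\mathbf x^c)$. We regard $\mathbf b$ as a set of $M$ *literals*, each giving the value of one coordinate. A prototype $\mathbf z$ is a set of literals on distinct coordinates, which it is said to *fix*. The points that satisfy these literals form the *face* of $\mathbf z$. Thus $\mathbf x$ lies in the face exactly when $\mathbf z\subseteq\mathbf b$.

Put $r=\lceil\rho_bM\rceil$. A committed node *accepts* a target if it passes the vigilance test

$$|\mathbf b\cap\mathbf z|\ge r. \tag{1}$$

The *standard module* chooses the accepting node that maximises

$$\frac{|\mathbf b\cap\mathbf z|}{\beta+|\mathbf z|},\qquad \beta>0, \tag{2}$$

with ties going to the smallest index. In fast learning, the chosen prototype becomes

$$\mathbf z(\text{new})=\mathbf b\cap\mathbf z(\text{old}). \tag{3}$$

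If no committed node accepts, a new node is committed with prototype $\mathbf b$.

Three consequences will be used. Faces only grow, and each node changes at most $M-r<M$ times after it is committed. A face that fixes exactly $r$ coordinates accepts only its own points. Finally, of two faces containing the target, (2) prefers the one that fixes more coordinates. Bartfai identified this preference as the cause of the anomalies that do not depend on $\beta$.

ART$_a$ processes complement coded inputs in the same way, with baseline vigilance $\rho_a$. Each new ART$_a$ node is linked to the ART$_b$ node chosen in the same trial. The *MTA* occurs when an input equals the prototype of its ART$_a$ node, but ART$_b$ chooses a node other than the linked one.

## 3 Guards against the Match Tracking Anomaly

A *guard* is a rule that replaces the search of ART$_b$. In each trial it sees the target and chooses a committed or a new node. It may use the whole past, unlimited computation and random numbers, subject to three conditions.

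* **G1.** A committed node is chosen only if it passes test (1).
* **G2.** The chosen node learns by (3), or takes the prototype $\mathbf b$ if it is new. No other node is changed or removed.
* **G3.** If the target lies in two faces, and one fixes fewer coordinates than the other, then that one is not chosen.

The standard module is a guard for every $\beta$. It remains one if we raise its vigilance in selected trials, or let an arbitrary test veto weight changes and resume the search.

A guard is *safe* if, on every sequence and with probability 1, all presentations of the same target go to the same node. We call that node the target's *owner*.

**Lemma 1** *A guard is safe if and only if it excludes the MTA on all non-contradictory, complement coded training sequences and at all levels of $\rho_a$. Under a safe guard, if a previously presented target lies in a current face $Z$, then its owner fixes at least as many coordinates as $Z$ does.*

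**Proof:** An ART$_a$ prototype that equals an input was committed by that input, since all inputs have the same norm. Under a safe guard it is therefore linked to the owner of that input's target, and no anomaly occurs. If the guard is not safe, take a sequence that shows this, let each input equal its target, and set $\rho_a=1$. The first target to change node causes the *MTA*.

For the second statement, suppose that the owner fixes fewer coordinates than $Z$. Both faces contain the target. If it were presented next, G3 would forbid its owner. □

Table 1 gives an example. A safe guard that follows the standard module up to step 5 must commit a third node in step 6. It could also have made different choices earlier, and a lower bound has to allow for all of them.

| Step | Target | Node chosen | Face 1 | Face 2 |
|---|---|---|---|---|
| 1 | 10000 | 1 | 10000 | – |
| 2 | 01000 | 1 | xx000 | – |
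| 3 | 00100 | 1 | xxx00 | – |
| 4 | 00000 | 1 | xxx00 | – |
| 5 | 00010 | 2 | xxx00 | 00010 |
| 6 | 00001 | 2 | xxx00 | 000xx |
| 7 | 00000 | 2 | xxx00 | 000xx |

Table 1: The standard module with $M=5$ and $r=2$. An "x" marks a free coordinate. Target 00000 changes node between steps 4 and 7.

The *standard size* of a sequence is the number of nodes that the standard module commits when shown each distinct target once, in order of first appearance.

This is also the number of ART$_b$ nodes in the primed network when inputs equal targets and $\rho_a=1$. In that network a new input makes no prediction. A repeated input predicts a face that already contains its target, so the prediction is confirmed and no weight changes. Standard size is therefore the cost of preventing the anomaly by priming.

## 4 The cost of preventing the Match Tracking Anomaly

Both bounds use the inequality of Hoeffding (1963). Let $H$ count the successes in $m$ independent trials, or in a sample of size $m$ drawn without replacement. Then, for $a>0$, each of $\Pr(H\ge \mathrm EH+a)$ and $\Pr(H\le \mathrm EH-a)$ is at most $e^{-2a^2/m}$.

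### 4.1 Numbers of categories with which the MTA *can* be prevented

**Theorem 1** *For all $M$, $\rho_b$ and $\beta$ there is a safe randomised guard with the following property. On any sequence fixed in advance, of standard size at most $n$, it commits at most*

$$\exp\big(53\sqrt{M\ln(nM^2)}\big)$$

*nodes with probability at least $1-9/M^2$. The guard does not need to know $n$.*

The guard covers the targets by disjoint faces, each fixing at least $r$ coordinates. We describe the construction first and then count the faces produced in each of its two stages.

#### 4.1.1 Construction of the guard

The guard simulates the standard module on the first presentation of each target. Whenever the simulation commits or changes a prototype, the set of the first $r$ literals of that prototype is appended to a list. Let $F_1,\dots,F_q$ be the final list, so that $q\le nM$. From its first presentation on, every target has a listed set as a subset.

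A *cell* is a set of literals on distinct coordinates, also viewed as a face. For an arbitrary set $U$ of literals, a cell *respects* $U$ if it contains the negation of no member of $U$. A cell is *live* if it respects a listed set, and the earliest such set is its *leader*. To *split* a cell on a free coordinate is to replace it by its two halves and discard any half that is not live.

Start with the whole cube as the only cell.

*Stage 1.* Visit the $M$ coordinates in uniformly random order. At each coordinate, split every cell whose leader fixes that coordinate.

*Stage 2.* While some cell fixes fewer than $r$ coordinates, split it. Choose the coordinate uniformly among those that its leader fixes and the cell does not.

The final cells are disjoint, and each fixes at least $r$ coordinates. Every target lies in one of them, because a cell containing a target is live. The guard keeps one node for each final cell in which a target has appeared, and sends each target to the node of its cell.

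This can be done online. When a target first arrives, every cell containing it respects a set that is already listed. Later additions to the list cannot alter the leaders of these cells. The guard therefore follows just the splits that lead to this target, and stores its random choices for reuse.

Each node learns only from targets in its cell, so its face stays inside that cell. Hence G1 holds. No target lies in two faces, so G3 holds as well. A repeated target reaches the same cell, so the guard is safe.

For the count, put

$$L=\ln(nM^2),\qquad s=\sqrt{ML},$$

and note that $qe^{-L}\le1/M$. There are at most $2^M$ final cells, so we may assume $L\le M$, and hence $L\le s$. We may also assume $M\ge4$.

#### 4.1.2 Counting the cells of stage 1

When $m$ coordinates remain unvisited, let $R_m$ be the set of their $2m$ literals, and put $\theta_m=\sqrt{L/m}$. Call the order *balanced at $m$* if

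$$\big|\,|F\cap R_m|-rm/M\,\big|\le m\theta_m\quad\text{for every listed }F.$$

By Hoeffding's inequality, the order is balanced at every $m\ge1$, except with probability at most $2qMe^{-2L}\le2e^{-L}$.

Fix a listed set $F^*$ and $\eta\in\{0,\tfrac12\}$. For a cell $v$, let $\gamma$ count the visited coordinates fixed by $F^*$ but not by $v$. Let $\alpha$ count those fixed by $v$ but not by $F^*$. Give $v$ the weight

$$(1+\eta)^\gamma(1-\eta)^\alpha.$$

Let $X_m(U)$ be the total weight of the cells that respect $U$ when $m$ coordinates remain. If the order is unbalanced at some $m'>m$, set $X_m(U)=0$ instead.

Call a listed set $F$ *heavy* if $|(F\setminus U)\cap R_m|>m\theta_m$. Conditionally on the order of the coordinates visited so far, we claim that

$$\mathrm E\,X_{m-1}(U)\le(1+2\theta_m)X_m(U)+\sum_{F\text{ heavy}}X_m(U\cup F). \tag{4}$$

We may assume balance at every $m'\ge m$, since otherwise the left side is zero. Take a cell that respects $U$, and let $F$ be its leader. If the next coordinate is $i$, then each successor of the cell (the cell itself, or its halves) has the cell's weight multiplied by

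$$1+\eta\big([F^*\text{ fixes }i]-[F\text{ fixes }i]\big),$$

where brackets denote indicators. By balance, the mean of this factor is at most $1+\theta_m$.

Two successors can respect $U$ only if $F$ has a literal on $i$ that is outside $U$. In that case the factor is at most 1. If $F$ is not heavy, this case has probability at most $\theta_m$. If $F$ is heavy, we charge the second successor to $X_m(U\cup F)$, in which the cell is counted because it respects its leader. Cells that do not respect $U$ have no successors that do. This proves (4).

Now define

$$\Phi_m=\max_U\ \mathrm E\big[X_m(U)\,e^{-\theta_m|R_m\setminus U|}\big]\quad(m\ge1),\qquad \Phi_0=\max_U\ \mathrm E\,X_0(U).$$

We have $|R_{m-1}\setminus U|\ge|R_m\setminus U|-2$, and $\theta_m$ increases as $m$ falls. So the exponential factor at $m-1$ (taken as 1 when $m=1$) is at most $e^{2\theta_m}$ times the one at $m$. For a heavy $F$, since $m\theta_m^2=L$,

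$$e^{-\theta_m|R_m\setminus U|}\le e^{-L}\,e^{-\theta_m|R_m\setminus(U\cup F)|}.$$

Inserting these bounds in (4) and taking expectations gives

$$\Phi_{m-1}\le e^{2\theta_m}(1+2\theta_m+qe^{-L})\,\Phi_m\le e^{4\theta_m+1/M}\,\Phi_m.$$

As $\Phi_M\le1$ and $\sum_m\theta_m\le2s$, we obtain $\mathrm E\,X_0(\emptyset)\le e^{8s+1}$.

Apply Markov's inequality with threshold $e^{10s}$, once for $\eta=0$ and once for each $F^*$ with $\eta=\frac12$. The total failure probability, including that of imbalance, is at most

$$2e^{-L}+(q+1)e^{1-2s}\le8e^{-L}.$$

Outside this event, stage 1 ends with at most $e^{10s}$ cells. Moreover, each cell satisfies $(3/2)^\gamma2^{-\alpha}\le e^{10s}$, and hence

$$\alpha\ge\gamma/2-15s\quad\text{for every listed }F^*. \tag{5}$$

#### 4.1.3 Counting the cells of stage 2

Condition on such an outcome of stage 1, and take one of its cells $v$. Let $\Delta=r-|v|$. If $\Delta\le60s$, then $v$ yields at most $2^{60s}\le e^{42s}$ final cells.

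Suppose that $\Delta>60s$. Every listed set has $r$ literals, so $\Delta=\gamma-\alpha$ for every choice of $F^*$. By (5), $\gamma\ge2\Delta-30s$. Stage 2 fixes only $\Delta$ further coordinates along any branch below $v$. Each split therefore chooses among at least $\Delta-30s\ge\Delta/2$ coordinates.

Let $Y_j(U)$ be the expected number of live cells that lie $j$ splits below $v$ and respect $U$. Both halves of a cell respect $U$ only if the chosen literal of its leader $F$ is outside $U$. When $|F\setminus U|\le s$, this has probability at most $2s/\Delta$. Charging the other cells as before gives

$$Y_{j+1}(U)\le(1+2s/\Delta)\,Y_j(U)+\sum_{F:\,|F\setminus U|>s}Y_j(U\cup F).$$

Put $\Psi_j=\max_UY_j(U)\,e^{-(L/s)(2M-|U|)}$. Then $\Psi_0\le1$ and

$$\Psi_{j+1}\le(1+2s/\Delta+qe^{-L})\,\Psi_j.$$

Since $\Delta\le M$, it follows that

$$Y_\Delta(\emptyset)\le e^{2s+1}e^{2ML/s}=e^{4s+1}\le e^{42s}.$$

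The expected number of final cells is thus at most $e^{52s}$. The number exceeds $e^{53s}$ with probability at most $e^{-s}\le e^{-L}$. Altogether the failure probability is at most $9e^{-L}\le9/M^2$, which proves theorem 1. □

### 4.2 Numbers of categories with which the MTA *cannot* be prevented

**Theorem 2** *For every $0<\rho_b<1$ there are $c>0$ and $M_0$ such that the following holds for all $M\ge M_0$, all integers $n$ with $M\le n\le2^M$, and all $\beta>0$. For every safe guard, deterministic or randomised, there is a fixed sequence of standard size at most $n$ on which, with probability greater than $1/2$, the guard commits more than $\exp(c\sqrt{M\ln n})$ nodes.*

We first present targets from a few faces of the largest permitted size. A guard with few nodes must put most of them in categories of nearly that size. We then present targets that vary on a set $W$ of coordinates, which the guard could not foresee. To cover these, a category has to free its coordinates in $W$ a fraction at a time. On the way it comes to contain an earlier target. By lemma 1 it must by then be almost as large as vigilance allows, and so it cannot finish.

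#### 4.2.1 Parameters

It suffices to treat $n\le2^{\varepsilon M}$ for a small constant $\varepsilon=\varepsilon(\rho_b)>0$. Larger values of $n$ then follow by reducing $c$. Put

$$g=\Big\lfloor\frac{\log_2n}{4}\Big\rfloor,\qquad t=\Big\lfloor\sqrt{\frac{M-r}{8g}}\Big\rfloor,\qquad k=tg,\qquad h=4k,$$

$$Q=\lfloor e^{k/200}\rfloor,\qquad K=\lfloor Q/(3M)\rfloor.$$

For small $\varepsilon$ and large $M$, we have $t\ge1200$ and $h\le M\sqrt{\varepsilon/2}\le r$. Since $\ln n\le6g\le k/200$, we also have $n\le Q$. Finally, $k=\Theta(\sqrt{M\ln n})$ and $K\ge e^{k/400}$. We shall force more than $K$ nodes.

Call the first $d=M-r+h$ coordinates *active*. The other $r-h$ coordinates will be 0 in all targets, and we consider only faces that fix them to 0. The *slack* $\lambda(Z)$ of a face $Z$ is its number of fixed active coordinates minus $h$. By G1, the face of a node always has $\lambda(Z)\ge0$.

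As $d\ge8t^2g$, we can choose $t$ disjoint *blocks* of active coordinates, each made of $2g$ disjoint *groups* of $4t$ consecutive coordinates. Let $\mathcal S$ consist of all unions of $g$ groups from a single block. This is a standard kind of covering design. Each $S\in\mathcal S$ has $h$ elements, and

$$|\mathcal S|\le t\,4^g\le\sqrt{M/8}\,\sqrt n\le n/2.$$

A set of at most $k$ coordinates has at most $g$ members in some block, and so misses $g$ groups of that block. Therefore

$$\text{every set of at most }k\text{ coordinates is disjoint from some }S\in\mathcal S. \tag{6}$$

For $S\in\mathcal S$, the *projection* $\pi_S(\mathbf x)$ is obtained from $\mathbf x$ by setting the coordinates in $S$ to 0.

#### 4.2.2 Construction of the targets

We need sets $W_1,\dots,W_Q$ of active coordinates and, for each $j$, points $\mathbf x_{j,1},\dots,\mathbf x_{j,Q^2}$ that vanish outside $W_j$. Let $f_j(Z)$ be the number of coordinates in $W_j$ that a face $Z$ fixes. We say that $Z$ *spoils* $j$ if either

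* (a) $\lambda(Z)\ge0$ and $f_j(Z)<k$, or
* (b) $\lambda(Z)>k/8$ and $Z$ contains a projection of some $\mathbf x_{j,i}$.

We call $\mathbf x_{j,i}$ *atypical* for $Z$ if $f_j(Z)\ge k/8$ and the point agrees with $Z$ either on all of these $f_j(Z)$ coordinates or on fewer than a quarter of them.

**Lemma 2** *For large $M$, the sets and points can be chosen so that*

1. *$|W_j|\le d-h$ for all $j$;*
2. *every face spoils fewer than $M$ indices $j$;*
3. *for every face and every $j$, the point $\mathbf x_{j,i}$ is atypical for fewer than $M$ indices $i$.*

**Proof:** Independently for each $j$, let $W_j$ be a uniformly random set of active coordinates. Given $W_j$, let the $\mathbf x_{j,i}$ be independent uniform points that vanish outside it.

Since $h\le d/4$, statement 1 fails with probability at most $Qe^{-d/8}$, which tends to 0.

Fix a face $Z$. If $\lambda(Z)\ge0$, it fixes at least $4k$ active coordinates, so (a) has probability at most $e^{-k/2}$. If $\lambda(Z)>k/8$, it fixes more than $k/8$ active coordinates outside any given $S$. Unconditionally, the active bits of a single $\mathbf x_{j,i}$ are independent and equal 1 with probability $1/4$. Hence

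$$\Pr\big(\pi_S(\mathbf x_{j,i})\in Z\big)\le(3/4)^{k/8}\le e^{-k/30}.$$

The probability $p$ that $Z$ spoils a given $j$ thus satisfies, for large $M$,

$$Qp\le Qe^{-k/2}+nQ^3e^{-k/30}\le1/10,$$

where we used $nQ^3\le e^{k/50}$. By independence, $Z$ spoils $M$ or more indices with probability at most $(Qp)^M\le10^{-M}$.

Next fix $Z$ and $j$, and condition on $W_j$. The number of agreements is binomial with parameters $f_j(Z)$ and $1/2$. So the points are atypical independently, each with probability at most $2e^{-k/64}$. For large $M$ we have $2Q^2e^{-k/64}\le1/10$. Hence $M$ or more are atypical with probability at most $10^{-M}$.

There are at most $3^M$ faces, and $Q\le2^M$. Statements 2 and 3 therefore fail with total probability at most $(1+Q)3^M10^{-M}$, which also tends to 0. □

Fix such a choice. The training sequence has three parts, of which only the last is random.

*Part 1.* For each $S\in\mathcal S$ in turn, present two targets. The first has its 1's at the odd active coordinates outside $S$, and the second at the even ones.

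*Part 2.* Present all the projections $\pi_S(\mathbf x_{j,i})$, in a fixed order.

*Part 3.* Choose $j$ uniformly. Present $KM+1$ targets $\mathbf x_{j,i}$, with independent uniform indices $i$.

**Lemma 3** *Every such sequence has length at most $nQ^3$ and standard size at most $n$.*

**Proof:** The length is at most $n+nQ^3/2+KM+1\le nQ^3$.

Let $E_S$ be the face that fixes $S$ and the inactive coordinates to 0. It fixes exactly $r$ coordinates, so it accepts only its own points. If $S'\ne S$, then $S'\setminus S$ contains a whole group, so neither target for $S$ lies in $E_{S'}$. By induction, the first target for $S$ commits a new node and the second enlarges its face to $E_S$.

Every target of part 2 lies in some $E_S$ and changes nothing. The targets of part 3 that lie in no $E_S$ all go to one further node, since they agree on at least $M-|W_j|\ge r$ coordinates. The total is at most $|\mathcal S|+1\le n$. □

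#### 4.2.3 Proof of the lower bound

Run a safe guard on the random sequence. Call the run *exceptional* if either of the following happens:

* at the start of part 3 the guard has at most $K$ nodes, and one of their faces spoils $j$;
* at the start of some trial in part 3 it has at most $K$ nodes, and the target is atypical for one of their faces.

Each index is drawn independently of everything before it. By lemma 2, a run is exceptional with probability at most

$$\frac{KM}{Q}+(KM+1)\frac{KM}{Q^2}\le\frac13+\frac19+\frac1{3Q}<\frac12. \tag{7}$$

Suppose that a run is not exceptional and ends with at most $K$ nodes. We derive a contradiction. Write $W=W_j$ and $f=f_j$. We claim that, throughout part 3, the face $Z$ of every node satisfies

$$f(Z)\ge k\qquad\text{or}\qquad f(Z)-\lambda(Z)\ge k/8. \tag{8}$$

At the start of part 3, all faces satisfy the first alternative, because none spoils $j$ by (a). In particular $|W|\ge k$, so every newly committed node satisfies it too. It remains to consider a face $Z$ that learns a target $\mathbf x$ and becomes $Z'$.

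*Case 1: $f(Z)-\lambda(Z)\ge k/8$.* Each freed coordinate lowers $\lambda$ by one and lowers $f$ by at most one. So $Z'$ satisfies the same inequality.

*Case 2: $f(Z)\ge k$.* The target is not atypical, so $f(Z')\ge k/4$. If $f(Z')\ge k$, we are done.

Otherwise, (6) gives a set $S\in\mathcal S$ that is disjoint from the coordinates that $Z'$ fixes in $W$. The points $\mathbf x$ and $\pi_S(\mathbf x)$ differ only on $S\cap W$, where $Z'$ is free. As $Z'$ contains $\mathbf x$, it also contains $\pi_S(\mathbf x)$.

This projection was presented in part 2. At the start of part 3, the face of its owner contained it and did not spoil $j$. By (b), that face had slack at most $k/8$, and slack never increases. Lemma 1 now gives $\lambda(Z')\le k/8$. Hence

$$f(Z')-\lambda(Z')\ge k/4-k/8=k/8.$$

This establishes (8). As slack is non-negative, every face has $f(Z)\ge k/8$ throughout part 3. No target is atypical, so each target lies outside all the faces that exist when it arrives. Each of the $KM+1$ trials therefore commits or changes a node. But $K$ nodes allow at most $KM$ such events, which is the required contradiction.

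By (7), the guard commits more than $K$ nodes with probability greater than $1/2$. By averaging, the same is true for some fixed sequence. This proves theorem 2. □

### 4.3 Comparison with ART$_b$ vigilance equal to 1

The setting $\rho_b=1$ uses at most $N$ categories on a sequence of length $N$. The next theorem shows that, in the worst case, a safe guard can improve on this by at most a power, even where priming needs very few categories.

**Theorem 3** *Fix $0<\rho_b<1$. For all large $M$ there is a number $N=\exp(\Theta(\sqrt{M\ln M}))$ with the following property. For every safe guard there is a sequence of at most $N$ targets, of standard size at most $(\ln N)^2$, on which the guard commits at least $N^{1/3-o(1)}$ nodes with probability greater than $1/2$.*

**Proof:** Take $n=M$ and $N=MQ^3$ in section 4.2. Then $\ln N=\Theta(\sqrt{M\ln M})$, so $M\le(\ln N)^2$ for large $M$, and $K=\lfloor Q/(3M)\rfloor=N^{1/3-o(1)}$. Lemma 3 and section 4.2.3 give the statement. □

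## 5 Discussion

The lower bound comes from the combination of G2 and G3. If either is dropped, it fails.

1. *Without G3*, the module can choose the oldest accepting node, as in the leader algorithm (Hartigan, 1975). A node that has rejected a target always rejects it, and a node that has learned it always accepts it. This rule is therefore safe. It commits at most $n$ nodes on our sequences, because the proof of lemma 3 does not use the choice function. Priming escapes the bound for the same reason: it lets a prediction override G3.

2. *Without G2*, the module can use the sets $F_1,\dots,F_q$ of section 4.1.1 as fixed prototypes, and choose the earliest one whose face contains the target. All have norm $r$, so G1 and G3 hold. This rule is safe with at most $nM$ nodes, but its categories generalise beyond the data.

Bartfai's relinking and self-checking procedures respond to an anomaly after it has arisen, so theorem 2 does not restrict them. It gives a reason for using procedures of that kind when the ordinary choice and learning laws are to be kept. The theorem does apply to Fuzzy ARTMAP with fast learning (Carpenter et al., 1992), whose equations reduce to (1)–(3) on binary targets.

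Our results are asymptotic and concern the worst case. The constants are far from optimal, and the bounds say nothing about targets as short as those of the "zoo" database used by Bartfai. The guard of theorem 1 is always safe, but its size bound assumes that the sequence does not depend on its random choices. We have not determined whether a deterministic guard attains the same bound, or whether the exponent $1/3$ in theorem 3 can be raised.

## 6 Conclusion

We have determined the worst-case cost of preventing the match tracking anomaly when complement coded binary targets are presented first, and ART$_b$ keeps its vigilance test, fast learning and preference for larger subset prototypes. For fixed $0<\rho_b<1$, large $M$ and $M\le n\le2^M$, the best safe randomised guard needs $\exp(\Theta(\sqrt{M\log n}))$ categories where priming needs at most $n$. Under these conditions, no amount of extra memory or computation can replace priming at polynomial cost in categories.
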